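# The Complexity of Reconstructing Typical Outbreaks under Group Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

Group surveillance reports which of several given pools of people contain an infection. Finding the most likely cascade behind such reports is known to be hard for worst-case reports. We study reports generated by the Independent Cascade model itself, and we allow any estimator.

We first prove an unconditional equivalence. The posterior can be approximately sampled in polynomial time on all networks if and only if all functions given by Boolean formulas can be efficiently inverted on random inputs. Estimating the posterior mean prevalence of a three-step outbreak from disjoint pools is already this hard.

For independent infections and error-free tests, we find a sharp threshold. Sampling takes polynomial time when everyone is in at most two pools. With three pools per person it is hard under the Learning Parity with Noise (LPN) assumption.

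Finally, under LPN and for every ε > 0, there are depth-two trees with disjoint pools of constant size on which an unrestricted estimator has F1-score 1 − o(1), while every efficient estimator scores at most ε. The same holds for pools of size two on networks of bounded treewidth, where pools of size one are tractable.

## 1 Introduction

Wastewater and aerosol monitoring test many people at once, in pools that the analyst usually does not choose. Mishra, Adiga and Vullikanti [1] asked how to recover the infected individuals and the prevalence from such tests and a contact network. They formulated the maximum likelihood problem PoolCascadeMLE, proved it hard to approximate, and showed that its optimum can miss the true outbreak.

These results leave room for an efficient and accurate method. NP-hardness concerns adversarial test results, which an epidemic might almost never produce. A failure of maximum likelihood says nothing about other estimators. We therefore ask: **when the model is correct and the tests contain enough information, can that information be extracted efficiently?**

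We make three contributions.

1. **Completeness.** Inference on typical outbreaks is computationally equivalent to inverting Boolean formulas (Theorem 1). Prevalence estimation for three-step outbreaks with disjoint pools is complete. In particular, a general near-Bayes-optimal prevalence estimator would factor integers.

2. **An exact overlap threshold.** With independent infections and error-free tests, two pools per person admit a polynomial-time posterior sampler (Theorem 4). Three pools per person do not, assuming LPN (Theorem 2).

3. **Limits on both tasks evaluated in [1].** Assuming LPN, efficient estimators can be almost useless for infection recovery and for prevalence, even though the tests nearly determine the answer (Theorem 3). This happens on depth-two trees with disjoint pools of constant size. It also happens at bounded treewidth as soon as samples are pooled in pairs.

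The common mechanism is that pooled tests can measure a count without revealing who contributed to it. Adding a random even number to the count then hides everything except its parity. Thus an epidemic, whose dynamics and tests are both monotone, can compute parities privately.

## 2 Related work

Steiner-tree methods for maximum likelihood reconstruction were developed for individual tests in [2] and for pools in [1]. Belgi and Nutov [3] give conditional superpolylogarithmic hardness for the underlying node-weighted Group Steiner Tree problem. These are worst-case results, as is the hardness of inference in Bayesian networks [4].

For model-generated data, Coja-Oghlan et al. [5] prove lower bounds against low-degree polynomials for detection in group testing with random designs. Gupta et al. [6] derive hardness of posterior sampling from one-way functions, for diffusion models. We know of no published reduction from a standard cryptographic assumption to error-free group testing.

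Theorem 1 uses randomized encodings [7, 8] and a theorem of Impagliazzo and Luby [9]. Our sparse parity system follows Applebaum, Ishai and Kushilevitz [10]. Private summation through anonymity appears in [11], and protection against randomly leaked wires in [12, 13]. Our contribution is to realize such computations with infections and pools.

The mixing proof for Theorem 4 adapts canonical paths [14, 15] and McQuillan's winding method [16], which was applied to edge covers in [17]. The additional observation is that typical data allow the constraints to be softened.

## 3 Preliminaries

**Disease model.** We are given an undirected network G = (V, E) on N nodes, a seed r, rational probabilities p_e, and a horizon τ ∈ {1, 2, …, ∞}. Each edge is *live* independently with probability p_e. The infected set S consists of the nodes joined to r by a live path of at most τ edges. This is the Independent Cascade model run for τ steps.

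The case τ = ∞ is the single-seed model of [1]. A star centered at r gives independent infections, as in classical group testing. A depth-two tree is a special case of the one-hop model of [1], with the children of r as the unknown seeds.

**Pool testing.** A pool g ⊆ V has result Y_g = 1 if it meets S, and Y_g = 0 otherwise. The *overlap* is the largest number of pools containing one node. An instance I consists of the disease model and the pools. An estimator sees (I, Y).

**Performance measures.** We write F1(Â, A) = 2|Â ∩ A|/(|Â| + |A|). Two random objects are *within δ* if their laws have total variation distance at most δ.

### 3.1 Problem formulation: inference for typical outbreaks

In the first two problems I is arbitrary and Y is generated by the model.

**The PoolPosterior problem.** Given (I, Y, δ), output Ŝ such that (Ŝ, Y) is within δ of (S, Y).

**The PoolPrevalence problem.** Given (I, Y, δ), output ŝ ∈ [0, 1] whose expected distance from E[|S|/N | Y] is at most δ.

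**The FormulaInversion problem.** Given δ, Boolean formulas for the output bits of a function f, and f(x) for a uniform x, find a preimage with probability at least 1 − δ.

A problem is *tractable* if a randomized algorithm solves it in time polynomial in the input size and 1/δ.

**Assumption 1 (LPN [18]).** Fix any rational η ∈ (0, 1/2). Let A ∈ F₂^{6n×n} and s ∈ F₂^n be uniform, and let e have independent Bernoulli(η) entries. No randomized polynomial-time algorithm distinguishes (A, As + e) from a uniform pair with non-negligible advantage.

## 4 Hardness results

The proofs for this section are in the supplement.

**Theorem 1.** *The following are equivalent.*

- *(a) PoolPosterior is tractable on all instances.*
- *(b) PoolPrevalence is tractable on instances with τ = 3 and disjoint pools.*
- *(c) FormulaInversion is tractable.*

Any one-way function in NC¹ refutes (c). Integer multiplication has polynomial-size formulas, so (b) would let us factor most products of two random primes.

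Below, a *family* is a randomized polynomial-time instance generator with a size parameter m. Probabilities include the generator, the outbreak and the estimator. Bounds hold for all sufficiently large m.

**Theorem 2.** *Under Assumption 1, for every ε > 0 there is a family of stars with equal edge probabilities, overlap three, and m designated disjoint node sets called sites, with the following property. Let Z be the set of sites containing an infection. Some estimator has E F1(Ẑ, Z) ≥ 1 − ε, while every polynomial-time estimator has E F1(Ẑ, Z) ≤ ε. Moreover, PoolPosterior is not tractable on stars of overlap three.*

**Theorem 3.** *Under Assumption 1, fix ε > 0 and a rational ρ ∈ [1/2, 1]. There are constants b, c > 0 for which the following holds, with τ = ∞ and all p_e ≤ ρ. Each of the classes*

- *(T) depth-two trees with disjoint pools of size at most b,*
- *(P) networks of treewidth at most b with disjoint pools of size at most two,*

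*contains two families with these respective properties.*

1. *Some estimator has E F1(Ŝ, S) ≥ 2ρ/(1 + ρ) − o(1). Every polynomial-time estimator has E F1(Ŝ, S) ≤ ε.*
2. *Some estimator finds |S| within a factor 1 + o(1) with probability at least 1 − ε. Every polynomial-time estimator comes within a factor N^c with probability at most ε.*

For ρ = 1 the attainable F1-score is 1 − o(1). Under the restriction p_e ≤ 1/2 of [1], it is 2/3 − o(1).

The pool size in (P) is optimal. With pools of size one, the test results define a monadic second-order property of the live edges. At bounded treewidth, its probability is computable exactly in polynomial time [19], even after fixing some edges. The posterior can then be sampled edge by edge.

## 5 Our Approach

We now show that overlap three in Theorem 2 is optimal.

Consider a star with n leaves and k pools, of overlap at most two. Discard pools containing r, which are always positive. Put θ = δ/(4(n + k)). In the *softened model*, every infection probability is clipped to [θ, 1 − θ], and each pool is independently forced to be positive with probability θ.

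Given Y, let U be the set of leaves in no negative pool. The softened posterior on sets X ⊆ U is

$$\pi(X)\ \propto\ \theta^{u(X)}\prod_{v\in X}\lambda_v .$$

Here u(X) counts the positive pools missed by X, and λ_v ∈ [θ, 1/θ] is the clipped odds of infection of v.

**Algorithm 1 (SampleCascade).**

1. Start from X = ∅.
2. With probability 1/2 do nothing. Otherwise choose v ∈ U uniformly and move to X △ {v} with probability min{1, π(X △ {v})/π(X)}.
3. After ⌈8n²θ⁻⁵(n ln(2/θ³) + ln(2/δ))⌉ repetitions of step 2, return X ∪ {r}.

**Lemma 1.** *For every Y, this chain has spectral gap at least θ⁵/(8n²).*

*Proof.* We route π(X)π(X′) units of flow from each state X to each state X′. Put Δ = X △ X′. Call a positive pool *active* if it meets Δ and misses X ∩ X′. For X ∩ X′ ⊆ Z ⊆ X ∪ X′, write Z̄ = Z △ Δ.

In π(Z)π(Z̄), an active pool g contributes θ if Z ∩ g is empty or equals g ∩ Δ. Otherwise it contributes 1. All other factors combine into a number C depending only on X ∩ X′ and Δ.

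The average of (−1)^{|Z∩T|} over the even subsets T ⊆ g ∩ Δ is 1 in the first case and 0 in the second. Hence π(Z)π(Z̄) = Σ_T ω(Z, Z̄, T), where T = (T_g) chooses an even subset for each active pool and

$$\omega(Z,\bar Z,T)=C\prod_{g\text{ active}}2^{1-|g\cap\Delta|}\Big(1-(1-\theta)(-1)^{|Z\cap T_g|}\Big).$$

Pair the elements of each T_g consecutively. Each person lies in at most two pairs, so the pairs divide Δ into paths and cycles. Order Δ by traversing these components one at a time, using a rule determined by (Δ, T). Send ω(X, X′, T) units of flow by flipping the elements in this order.

At any intermediate state Z, at most two pairs have exactly one flipped element. So at most two of the parities |Z ∩ T_g| differ from their initial values. Each bracketed factor lies in [θ, 2], which gives

ω(X, X′, T) ≤ 4θ⁻² ω(Z, Z̄, T).

Fix a transition Z → Z △ {v}. The pair (Z̄, T) determines Δ, its order, and the elements flipped before v. It therefore determines X and X′. The load on the transition is thus at most 4θ⁻² Σ_{Z̄} π(Z)π(Z̄) = 4θ⁻²π(Z).

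One flip multiplies π by at least θ³, so the transition has capacity at least θ³π(Z)/(2n). The congestion is at most 8nθ⁻⁵, and paths have length at most n. The spectral gap is at least the reciprocal of their product [15]. ∎

**Theorem 4.** *PoolPosterior is tractable on stars of overlap at most two, for all edge probabilities and pool sizes.*

*Proof.* The chain is lazy and reversible, and min π ≥ (θ³/2)^n. By Lemma 1, its final state is within δ/2 of π for every Y. The original and softened laws of (S, Y) are within (n + k)θ = δ/4. Passing to the softened model and back gives total error at most δ. ∎

## 6 Limitations

The hard networks and pools are constructed, and the constants and polynomial sizes are large. The theorems rule out general guarantees. They do not predict performance on a particular contact network.

Completeness is proved for τ = 3. For τ = ∞ we prove hardness only under LPN. Theorem 2 uses polynomially large pools, and its F1 gap concerns sites rather than individuals. The constants in Theorem 3 depend on ε.

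**Noisy testing.** Part (T) of Theorem 3 also holds with independent test errors at constant rates q_fp + q_fn < 1. A pool in its proof is then negative with probability q_fn + (1 − q_fp − q_fn)2^{−T}. This still determines the count T, and the simulator can add the errors itself.

## 7 Conclusion

The difficulty of reconstruction persists when the data come from the model and the estimator is unrestricted in form. In general it is equivalent to the difficulty of inverting formulas. Under LPN, it begins at three pools per person for independent infections, and at two people per pool for networks of bounded treewidth. The smallest hard pool size on trees remains open, as does completeness for τ = ∞.

# Technical Supplement

## A Additional details for Section 4

### A.1 Hiding everything but a parity

**Lemma 2.** *Let B be a positive integer, let M be Bin(B, 1/2) or Poisson(B), and let μ_t be the law of t + 2M for an integer t ≥ 0.*

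1. *μ_t is within t/(2√B) of μ_{t mod 2}.*
2. *If 0 < γ < 1 and B ≥ (a/γ)², there are laws ν₀, ν₁, ν′_t such that μ_t = (1 − γ)ν_{t mod 2} + γν′_t for all t ≤ a.*

*Proof.* By unimodality, the distance between M and M + 1 is max_j Pr[M = j] ≤ B^{−1/2}. Summing over shifts proves (1).

The pointwise minimum of the μ_t, over t ≤ a of one parity, has mass at least one minus the sum of their consecutive distances. This is at least 1 − γ. Normalize the minimum to define ν₀ or ν₁. Then μ_t − (1 − γ)ν_{t mod 2} is nonnegative and has mass γ. ∎

### A.2 Proof of Theorem 1

We use two known results.

**Fact 1 (randomized encodings [7, 8]).** Suppose the output bits of F are given by formulas or by nondeterministic branching programs. In time polynomial in their size and 1/δ, one can construct a map F̂(x, z) with each output depending on at most four input bits, and efficient procedures Dec and Sim. For every x and uniform z:

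- Dec(F̂(x, z)) = F(x) with probability at least 1 − δ;
- Sim(F(x)) is within δ of F̂(x, z).

For formulas the construction is deterministic. For branching programs we allow it to be randomized and to fail with probability δ.

**Fact 2 ([9]).** For F on n bits, let F′(x, h, j) consist of F(x), h, j and the first j bits of h(x), where h is an affine hash function over F₂. Suppose an oracle inverts F′ on random inputs with failure probability at most (δ/n)^C, for a suitable absolute constant C. Then a polynomial-time oracle algorithm, given F(x) for uniform x, outputs x̂ such that (x̂, F(x)) is within δ of (x, F(x)).

**Lemma 3.** *Given formulas for f on n bits, an index i and δ, one can efficiently build an instance with τ = 3 and disjoint pools, in which the states of n edges form a uniform vector x, such that:*

1. *f(x) can be computed from Y with probability 1 − O(δ);*
2. *an efficient simulator maps f(x) to Y′ with (x, Y′) within O(δ) of (x, Y);*
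3. *|S|/N always differs from x_i by at most δ.*

*Proof.* Apply Fact 1, and let f̂ have K outputs. The functions 1 + OR_Q(w) = Π_{l∈Q}(1 + w_l) form a basis for Boolean functions over F₂. So each output of f̂ is a known constant plus the parity of at most 15 ORs of input bits. Put B = ⌈(8K/δ)²⌉ and α = 1/(15 + 2B).

Build the network as follows.

- For every input bit of f̂, join an input node to r with probability 1/2. The bit is the state of this edge.
- For every OR in every output, create an OR node. Join it to its input nodes with probability 1.
- For every output, join B padding nodes to r, each with probability 1/2.
- For every output, create R pools. Each contains one new leaf of each of that output's OR nodes and two new leaves of each of its padding nodes. These leaf edges have probability α.

An OR node has live distance two from r if its OR is true, and distance at least four otherwise. Only true ORs can therefore infect their leaves within three steps.

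Condition on the edges at r. The pools of an output are then independently negative with probability (1 − α)^T, where T = t + 2M. Here t counts the output's true ORs and M counts its infected padding nodes.

Since T ≤ 1/α, consecutive possible values of this probability differ by at least α/4. By Hoeffding's inequality, R = O(α⁻² log(2K/δ)) pools determine every T with probability 1 − δ. The parities give f̂, and Dec gives f(x). This proves (1).

By Lemma 2(1), replacing every t by t mod 2 changes the joint law by at most δ. After this replacement, Y can be generated from the value of f̂ alone. Composing with Sim proves (2).

Finally, let N₀ be the current number of nodes. Attach ⌈N₀/δ⌉ untested leaves to the node of x_i, with probability 1. That node has live distance one if x_i = 1, and at least three otherwise. So the new leaves are infected exactly when x_i = 1, which proves (3). ∎

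**(a) implies (b).** Average |Ŝ|/N over O(δ⁻²) independent runs of the sampler, each with accuracy δ/2.

**(b) implies (c).** Put f_i(x) = (f(x), x₁, …, x_{i−1}) and q_i = Pr[x_i = 1 | f_i(x)]. Apply Lemma 3 to f_i and i.

In the simulated experiment, E[x_i | Y′] = E[q_i | Y′]. Moreover, Y′ determines q_i except with probability O(δ). Hence E[x_i | Y′] has expected distance O(δ) from q_i.

Changing a joint law by O(δ) changes its conditional means of a bit by O(δ) in expectation. By parts (2) and (3) of Lemma 3, the prevalence estimator applied to Y′ therefore returns ŝ with E|ŝ − q_i| = O(δ).

Given f(x), generate a preimage one bit at a time. At step i, simulate Y′ from f(x) and the bits already chosen, and choose the next bit to be 1 with probability ŝ. Couple this procedure with exact sequential sampling of a uniform preimage. The first disagreement occurs at step i with probability O(δ). The total failure probability is O(nδ), and we rescale δ.

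**(c) implies (a).** Round the edge probabilities to O(log(|E|/δ)) bits, at total error δ. Now S is a function of uniform bits x, and Y = F(x). Each bit of F has a polynomial-size nondeterministic branching program, which guesses and checks a live path of length at most min{τ, N} from r to the pool.

Apply Fact 1 to F. Both F̂ and its hashed version from Fact 2 have polynomial-size formulas. By (c) and Fact 2, we can sample a nearly uniform preimage of a random value of F̂.

Given Y, apply this sampler to w = Sim(Y), and keep the first part x̂ of the preimage. Then (x̂, w) is within O(δ) of (x, w), and Dec(w) = Y except with probability O(δ). So (x̂, Y) is within O(δ) of (x, Y). Output the infected set defined by x̂. ∎

### A.3 Outbreaks that reveal a syndrome

Let m = 8n, let H ∈ F₂^{(m/2)×m} be uniform, and fix a rational η ∈ (0, 1/40]. A family built from H is an *(η, β)-carrier* if its probability space includes a vector e ∈ F₂^m with the following properties.

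**(C1)** H and He can be computed from (I, Y) with probability 1 − o(1).

**(C2)** There is a two-stage polynomial-time simulator. Without seeing H or e, it draws a set D ⊆ [m] with max_i Pr[i ∈ D] ≤ β + o(1). It then receives (H, He, e_D) and outputs an instance and test results. When e is drawn independently with i.i.d. Bernoulli(η) entries, the simulated tuple (H, e, I, Y) is within o(1) of the real one.

**Lemma 4.** *In a carrier, (I, Y) determines e with probability 1 − o(1). Under Assumption 1, the following also hold.*

1. *Let J ⊆ [m] have constant size ℓ and be sampled efficiently and independently. Let e′ have i.i.d. Bernoulli(η) entries. There is a pair (I°, Y°), with (I°, Y°), J and e′ independent, such that every efficiently computable, possibly randomized, Φ with values in [0, 1] satisfies*

   E Φ(I, Y, J, e_J) ≤ E Φ(I°, Y°, J, e′_J) + (8 + ℓ)β + o(1).

2. *If weights a_i ∈ [0, 1] are efficiently computed from (I, Y), then*

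$$\Psi=\frac{2\sum_i a_ie_i}{\sum_i a_i+\eta m/2}\quad\text{satisfies}\quad \mathbb E\,\Psi\le 2\eta+\frac{36\beta}{\eta}+o(1).$$

*Proof.* With probability 1 − o(1), e has weight at most m/20. There are at most 2^{0.29m} such vectors. Each one other than e has the same syndrome with probability 2^{−m/2}. A union bound proves the first claim.

For (1), let (A, y) be an LPN challenge. Choose H* ∈ F₂^{4n×6n} uniformly subject to H*A = 0. It has full rank except with probability 2^{−Ω(n)}, and by symmetry it is then uniform among full-rank matrices. Put σ* = H*y. Up to negligible error, H* is uniform and σ* is either H*e* for independent Bernoulli noise e*, or an independent uniform vector.

Draw J and run the first stage of the simulator. Stop if |D| > m/8. By Markov's inequality this has probability at most 8β + o(1).

Otherwise let Q consist of the first 6n indices outside D ∪ J. Put H* in the columns Q of H. Sample the remaining columns and the entries of e outside Q. Give the simulator H, e_D and

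σ = σ* + H_{Q^c} e_{Q^c}.

We know e_J, so we can evaluate Φ. An LPN sample produces the experiment of (C2). A uniform challenge produces the *ideal* experiment, in which the simulator receives an independent uniform σ. Thus the real and ideal expectations of Φ differ by at most 8β + o(1).

Let (I°, Y°) be the ideal output. It depends on e only through e_D. Resampling the entries in D gives a vector e′ independent of (I°, Y°, J). This changes e_J with probability at most ℓβ + o(1), proving (1).

For (2), take J = {i} with i uniform, and put

Φ = a_i e_i (ηm/2)/(Σ_j a_j + ηm/2).

Then E Ψ = (4/η) E Φ. In the independent experiment E Φ ≤ η²/2. Apply (1) with ℓ = 1. ∎

**A sparse parity system.** Following [10], introduce *mask* variables u_{ji} and s_{ji}. For 1 ≤ j ≤ m/2 and 1 ≤ i ≤ m, define checks over F₂ by

A_{ji} = u_{ji} + u_{j−1,i},  B_{ji} = s_{ji} + s_{j,i−1} + H_{ji}u_{ji}.

The boundary conventions are u_{0i} = e_i and s_{j0} = s_{jm} = 0. There are m² checks. Each check has at most three variables, and each variable is in at most three checks. The variable e_i occurs only in A_{1i}.

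The check values determine He, since

$$(He)_j=\sum_i B_{ji}+\sum_i H_{ji}\sum_{j'\le j}A_{j'i}.$$

Conversely, every v ∈ ker H extends to an assignment on which all checks vanish: take u_{ji} = v_i and s_{ji} = Σ_{i′≤i} H_{ji′}v_{i′}. Adding this assignment is a bijection on the masks. Hence, with uniform masks, the law of the check values depends on e only through He. It can be sampled using any solution of the syndrome equation.

### A.4 Proof of Theorem 2

Take a rational 0 < η ≤ min{1/40, ε/20}. Define λ by η = (1 − exp(−2λ))/2, so that λ ≤ 2η. Put B = m⁸, L = m¹⁹ and q = (mL)⁻³.

Every edge of the star has probability q. Equivalently, each person receives an independent Poisson number of *marks*, with mean −ln(1 − q), and is infected if marked.

**Construction.** Give each check of the sparse system a bank of L pools. Create the following groups of people.

- For each variable, create a group whose members join one pool in the bank of each check containing that variable.
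- For each check, create a padding group whose members join an ordered pair of pools in its bank. The two pools may coincide.

Within each group, all possible choices of pools occur equally often. The overlap is at most three.

Choose the group sizes to be multiples of L³ so that the mean number of marks is λ for each e_i, m for each mask, and B for each padding group. These means can be matched within 2m⁻³. There are O(m²) groups, so treating them as exact costs o(1) in total variation.

Let N_v count the marks of variable v, and let its value be N_v mod 2. The e_i are i.i.d. Bernoulli(η), and the masks are jointly within o(1) of uniform. Let M_c count the padding marks of check c.

Given these counts, marks choose their pools uniformly and independently across banks. The positive pools in bank c are therefore the occupied bins when

T_c = Σ_{v∈c} N_v + 2M_c

balls are thrown independently into L bins.

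**This is an (η, 0)-carrier.** With probability 1 − o(1), all N_v ≤ 2m and all T_c ≤ 5B. A collision in some bank then has probability at most 25m²B²/L = o(1). So Y gives every T_c, and hence He. This proves (C1).

By Lemma 2(1), replacing each sum Σ_{v∈c} N_v by its parity changes the joint law by at most 3m³/√B + o(1) = o(1). After this replacement, Y can be generated from the check values. These can be simulated from He, which proves (C2) with D = ∅.

**The gap.** The sites are the groups of e₁, …, e_m. Put Z₁ = {i : e_i = 1}, so Z₁ ⊆ Z. A site lies in Z ∖ Z₁ with probability at most λ²/2 ≤ 2η². Thus, with probability 1 − o(1),

|Z₁| = (η + o(1))m  and  |Z ∖ Z₁| ≤ (2η + o(1))|Z₁|.

By Lemma 4, an unrestricted estimator finds Z₁ and has expected F1-score at least 1 − η − o(1).

For an efficient estimator Ẑ, take a_i = 1 if i ∈ Ẑ and a_i = 0 otherwise. With probability 1 − o(1),

F1(Ẑ, Z) ≤ Ψ + 2|Z ∖ Z₁|/|Z₁|.

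Lemma 4(2) gives E F1(Ẑ, Z) ≤ 6η + o(1) ≤ ε.

Finally, suppose we had a posterior sampler of accuracy δ. Since (I, Y) determines Z₁, the sampled set of infected sites would contain Z₁ and have size at most (1 + 2η + o(1))|Z₁|, except with probability δ + o(1). Its F1-score would then be at least 1 − 2η − o(1). For small δ this contradicts the bound above. ∎

### A.5 A parity system that tolerates exposure

With pools of constant size, the padding must also have constant size. A constant fraction of the checks may then reveal more than their parity. We modify the sparse system to tolerate this.

Let X be an explicit loopless multigraph on W vertices, where m ≤ W ≤ 4m. We require maximum degree at most an absolute constant d, and at least |U| edges leaving every vertex set U with |U| ≤ W/2. Such graphs are obtained by repeating the edges of a constant-degree expander [20]. Choose a uniform vertex w₀ as part of the construction.

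Replace every mask y by *shares* y_w, one for each vertex w of X. For every check c and edge l of X, add a variable f_{c,l}. All shares and edge variables are independent uniform bits. Replace c by W *small checks*

$$(c,w):\qquad \sum_{y\in c,\ y\text{ a mask}}y_w+\sum_{l\ni w}f_{c,l}.$$

Also add e_i to the small check (A_{1i}, w₀). Each small check has at most a = d + 3 variables.

Summing over w gives the check c, evaluated at y = Σ_w y_w. So the small checks determine He.

Now *expose* each small check independently with a constant probability γ, where β = 2(d + 1)γ ≤ 1/4. The *view* consists of the exposed set, all small-check values, and the values of all variables in exposed checks.

**Lemma 5.** *The exposed set and w₀ efficiently determine a set D, without reference to H, such that Pr[i ∈ D] ≤ β + o(1). Except for an event of probability o(1) over the exposed set, the conditional law of the view depends on e only through (He, e_D).*

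*Proof.* Let F_c = {w : (c, w) is exposed}. By Chernoff's bound, with probability 1 − o(1) we have |F_c| ≤ 2γW for every c. Assume this from now on.

Any union of components of X − F_c with at most W/2 vertices has, by expansion, at most d|F_c| ≤ W/4 vertices. If no component had more than W/2 vertices, we could add components one at a time to obtain a union of size in (W/4, W/2]. This is impossible. Hence the largest component K_c has more than W/2 vertices, and

W − |K_c| ≤ (d + 1)|F_c| ≤ βW.

Define D = {i : w₀ ∉ K_{A_{1i}}}. The probability bound follows because w₀ is uniform.

Let v satisfy Hv = 0 and v_D = 0. Extend v to a zero of all checks of the sparse system. For each mask y that equals 1 in this extension, choose a vertex w lying in K_c for every check c containing y. Such a vertex exists, because there are at most three such checks and 3β < 1. Set this share y_w to 1. Set all other shares to 0.

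For each c, an even number of ones has now been placed in the small checks (c, w), counting v_i at w₀ when it occurs. All of them lie at vertices of K_c. Pair them, join each pair by a path inside K_c, and let f_{c,·} be the sum of these paths modulo 2.

The resulting assignment extends v and makes every small check vanish. It is also zero on every variable of an exposed check. Adding it is therefore a bijection on the uniform variables that changes e to e + v and preserves the view. ∎

### A.6 Proof of Theorem 3

We construct (η, β)-carriers in both classes, for arbitrarily small constant β. Call the neighbors of r *heads*. Both constructions have one head for each variable of Section A.5, and the variable is the state of its edge to r. This edge has probability η for each e_i and probability 1/2 otherwise. All additional heads have probability 1/2.

**Class (T).** Give every small check B = ⌈(a/γ)²⌉ padding heads and m pools. Each pool contains one new leaf of each variable head in the check and two new leaves of each padding head. All leaf edges have probability 1/2. This is a depth-two tree with disjoint pools of size at most a + 2B.

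Given the heads, the pools of a check are independently negative with probability 2^{−T}, where T = t + 2M. Here t ≤ a counts the check's variables equal to 1, and M counts its infected padding heads. Since T is bounded, its m pools determine it except with probability exp(−Ω(m)). This proves (C1).

By Lemma 2(2), we may generate each T by first tossing an exposure coin of probability γ, independently of all variables. If the check is unexposed, T is drawn from ν_{t mod 2}. If it is exposed, T is drawn from ν′_t. Thus Y can be generated from the view.

The simulator first draws w₀ and the coins, whose index set does not depend on H. This gives D. On receiving (H, σ, e_D), it uses Gaussian elimination to find a vector with syndrome σ and the prescribed entries on D, or takes zero if none exists. It draws the remaining variables uniformly and generates Y from their view. Lemma 5 proves (C2).

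**Class (P).** For every small check, create a new head g_v for each variable z_v in that check. We measure the counts

z_v + g_v + 2M_v for each v,  and  Σ_v g_v + 2M.

Each count has its own B padding heads, where B is a large constant. The sum of the parities of these counts is the value of the small check. Since the g_v are uniform, the parities are otherwise uniform.

Apply Lemma 2(2) to each count, with a small coin probability γ′. Toss exactly a + 1 coins per small check, including unused ones, and expose the check if any coin succeeds. Exposure then has probability γ = 1 − (1 − γ′)^{a+1}, independently of H. Given these coins, all counts can be generated from the view.

To measure a count, put α = m⁻⁵ and create m⁶ pools. Each pool contains a new *probe* node, joined to each relevant g_v with probability α and to each relevant padding head with probability 1 − (1 − α)². If the count involves z_v, the pool also contains a new leaf of that variable's head, with edge probability α.

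The pools are disjoint and have size at most two. After deleting r, the heads of each component form a vertex cover of size at most a + (a + 1)B. The treewidth is therefore bounded.

There are O(m⁹) probes. The probability that any has two live edges is O(m⁹α²) = o(1). Outside this event, no head is infected through a probe. So the experiment is within o(1) of one in which, given the edges at r, the pools of a count T are independently negative with probability (1 − α)^T.

The number of positive pools is then binomial with mean (1 + o(1))mT. It determines the bounded integer T except with probability exp(−Ω(m)). Properties (C1) and (C2) follow as in class (T).

**Choice of constants.** Take a rational 0 < η ≤ min{1/40, ε/20}, and choose ℓ with (1 − η)^ℓ ≤ η. Take β ≤ 1/4 small enough that 72β/η ≤ ε/2 and (8 + ℓ)β ≤ ε/2. Let N₀ be the number of nodes in the carrier. We now attach untested leaves with edge probability ρ, which does not affect Y.

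**Recovering infections.** Attach N₀ leaves to the head of every e_i. An unrestricted estimator finds e and outputs the new leaves of all heads with e_i = 1. With probability 1 − o(1), a fraction ρ + o(1) of these leaves are infected, and they make up all but o(1) of S. Its F1-score is 2ρ/(1 + ρ) − o(1).

For an efficient estimator Ŝ, let a_i be the fraction of the new leaves of head i that it outputs. Then

|Ŝ ∩ S| ≤ N₀(1 + Σ_i a_i e_i)  and  |Ŝ| ≥ N₀ Σ_i a_i.

With probability 1 − o(1), we also have |S| ≥ ηmN₀/4, and hence F1(Ŝ, S) ≤ 2Ψ + o(1). Lemma 4(2) gives

E F1(Ŝ, S) ≤ 4η + 72β/η + o(1) ≤ ε.

**Estimating prevalence.** Instead attach N₀^{i+1} leaves to the head of e_i, for 1 ≤ i ≤ ℓ. Then N = (1 + o(1))N₀^{ℓ+1}.

Let i* be the largest i ≤ ℓ with e_i = 1. It exists with probability at least 1 − η − o(1). When it exists, |S| = (1 + o(1))ρN₀^{i*+1} with probability 1 − o(1). An unrestricted estimator finds i* and achieves the stated accuracy.

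Put c = 1/(3ℓ + 3). An estimate within a factor N^c of |S| has base-N₀ logarithm within 1/3 + o(1) of i* + 1. Rounding therefore identifies i*.

A guess independent of e equals i* with probability at most η. Apply Lemma 4(1) with J = [ℓ], and add the probability that i* does not exist. An efficient estimator succeeds with probability at most 2η + (8 + ℓ)β + o(1) ≤ ε. ∎
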